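# Strategyproof Sparse Voting with Linear Utilities Stops at Five Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust sparse voting, each voter scores a few alternatives on a personal scale. The vote must recover any unanimous preference while limiting each voter's influence to $L$. We determine when such a vote can also be strategyproof, for voters who cannot choose which alternatives they score and whose utility is the covariance between their ballot and the outcome. With $A\ge 6$ alternatives it cannot, even if the influence bound is dropped and recovery is only required up to a small constant error. Moreover, if the recovered scores must span a unit range, the gain from lying is at least of order one over the number of votes required per alternative. The algorithm Mehestan of Allouah, Guerraoui, Hoang and Villemaud matches this bound. For $3\le A\le5$ we construct a strategyproof vote. It needs $O(s^{A-3}/L)$ votes per alternative, where $s$ is the ratio of the largest to the smallest nonzero preference gap, and we prove that this is optimal. The impossibility comes from a rigidity property of Fritz John's ultrahyperbolic equation.

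## 1 INTRODUCTION

Reviewers and platform users score only some of the available alternatives, and they use different scales. Allouah, Guerraoui, Hoang and Villemaud [1] proposed two requirements for aggregating such scores. *Lipschitz resilience* bounds the effect of any single voter. *Sparse unanimity* asks that a preference shared by all voters be recovered once every alternative has enough votes. Their algorithm, Mehestan, satisfies both.

Resilience caps the profit from lying, but it does not remove it. The analysis of strategyproofness is left open in [1]. For complete ballots there is an easy solution: add up the centered ballots, each scaled to Euclidean length $L$. Sparse ballots bring two new difficulties.

**Exaggeration.** Suppose that only one group of voters has scored some alternative. If the group inflates this score, the profile stays unanimous, and the vote must follow it. The only way to discourage the lie is to shrink the whole output.

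**Vetoes.** A group that can shrink the whole output holds a veto. The vetoes of different groups must then be compatible with each other's incentives. We show that this can be arranged for five alternatives, but not for six.

### 1.1 Contributions

All results concern the linear utility of Section 2.2. Except in Proposition 1, voters may lie about their scores but not about which alternatives they scored.

- For $A\ge6$, no sparsely unanimous vote is strategyproof, even if a small constant recovery error is allowed (Theorem 1). We assume no resilience, anonymity or continuity.
- For $A\ge 6$ and outputs spanning a unit range, we determine the optimal gain from lying up to a constant factor. In particular, Mehestan is optimal for the participation it requires (Corollary 1).
- For $3\le A\le5$, we construct a strategyproof, $L$-resilient and sparsely unanimous vote with unit-range outputs (Theorem 2). The participation it requires is optimal up to a constant factor (Theorem 3).

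### 1.2 Applications

A variant of Mehestan runs on the Tournesol platform [9]. Theorem 1 shows that no redesign of its scaling step can give both sparse unanimity and truthfulness in our model.

An organizer who assigns the alternatives has more freedom. If every voter scores the same two calibration alternatives and one other, then truthful recovery is possible for every $A$. However, a resilient vote with unit-range outputs then needs exponentially many voters in $A$ (Section 4.3).

### 1.3 Structure of the Paper

Section 2 sets up the problem. Section 3 states the impossibility theorem. Section 4 presents the construction and its matching lower bound. Section 5 discusses related work. Full proofs are in Appendices A to D.

## 2 STRATEGYPROOF SPARSE VOTING

Let $A\ge3$. The *ballot* $\theta_n$ of voter $n$ assigns real scores to a set $A_n\subseteq[A]$, its *support*. A *vote* maps each finite list $\boldsymbol\theta$ of ballots, called a *profile*, to a vector $\mathrm{Vote}(\boldsymbol\theta)\in\mathbb R^A$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{diam}\rho=\max_a\rho_a-\min_a\rho_a$.

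### 2.1 Resilience and Sparse Unanimity

The next two definitions come from [1], except that we add an error parameter $\delta$.

**Definition 1 (Resilience).** A vote is *$L$-resilient* if replacing one ballot by the empty ballot changes each output coordinate by at most $L$.

A profile is:

- *$\theta_*$-unanimous* if each ballot is a positive affine image of the restriction of $\theta_*\in\mathbb R^A$ to its support;
- *comparable* if any two voters share two alternatives to which each of them gives distinct scores;
- *$k$-scored* if each alternative is scored by at least $k$ voters.

**Definition 2 (Sparse unanimity).** Let $N_0$ assign a positive integer to each nonconstant $\theta_*$. A vote is *sparsely unanimous up to error $\delta$*, with threshold $N_0$, if on every $\theta_*$-unanimous, comparable and $N_0(\theta_*)$-scored profile there are $a>0$ and $b\in\mathbb R$ with
$$\|\mathrm{Vote}(\boldsymbol\theta)-a\theta_*-b\mathbf 1\|_\infty\le\delta\,a\operatorname{diam}\theta_* .$$
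When $\delta=0$, we just say *sparsely unanimous*. The vote is *nontrivial* if its output has diameter at least $1$ on these profiles.

Let $\bar s(\theta_*)$ be $\operatorname{diam}\theta_*$ divided by the smallest nonzero difference between two entries of $\theta_*$. Put
$$N_0[s]=\sup\{N_0(\theta_*):\bar s(\theta_*)\le s\}.$$
By [1, Theorem 3], for $L\le1$, Mehestan is $L$-resilient, sparsely unanimous and nontrivial, with $N_0[s]=O(s^2/L)$.

### 2.2 The Strategyproofness Property

Let $\theta_n^\circ\in\mathbb R^A$ be the ballot $\theta_n$ minus its mean, extended by zero outside $A_n$. The *utility* of voter $n$ for an output $\rho$ is $\langle\theta_n^\circ,\rho\rangle$.

**Definition 3 (Strategyproofness).** A vote is *$\varepsilon$-strategyproof* if, for every profile, every voter $n$ and every ballot $\theta_n'$ with the same support as $\theta_n$,
$$\langle\theta_n^\circ,\ \mathrm{Vote}(\theta_n',\boldsymbol\theta_{-n})-\mathrm{Vote}(\boldsymbol\theta)\rangle\le\varepsilon\|\theta_n^\circ\|_1 .$$
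The least such $\varepsilon$ is the *gain* of the vote. The vote is *strategyproof* if its gain is zero.

**Interpretation.** The utility is proportional to the covariance between ballot and output on $A_n$. Up to a factor, it is the only bilinear form on $\mathbb R^{A_n}$ that treats alternatives symmetrically and ignores translations of the ballot.

It is also an expected utility. Suppose that alternatives are displayed with probabilities $1/A+\lambda(\rho_a-\bar\rho)$, where $\bar\rho$ is the mean of $\rho$, and that voters value unscored alternatives at their mean score. Then the expected utility of voter $n$ is a constant plus $\lambda\langle\theta_n^\circ,\rho\rangle$.

Every $L$-resilient vote has gain at most $2L$.

**Example.** Suppose that a vote outputs the min-max normalization of the unanimous preference. One group reports $(0,1,1,\perp)$ and another reports $(0,1,\perp,3)$, where $\perp$ means unscored. The output is $(0,\frac13,\frac13,1)$, which gives the first group utility $2/9$. If that group reports $(0,1,3,\perp)$ instead, the output is $(0,\frac13,1,1)$ and its utility doubles.

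Call a set of voters with identical ballots a *bloc*. The following argument is standard; see for instance [6, Lemma 2].

**Lemma 1.** *Under an $\varepsilon$-strategyproof vote, a bloc of $k$ voters with ballot $\theta_n$ gains at most $k\varepsilon\|\theta_n^\circ\|_1$ by jointly switching to another ballot with the same support.*

*Proof.* Switch the voters one at a time. Each switch raises their common utility by at most $\varepsilon\|\theta_n^\circ\|_1$. ∎

Fixing the supports only strengthens our lower bounds. It is also necessary for any positive result.

**Proposition 1.** *If voters may also misreport their support, then no sparsely unanimous vote is strategyproof, for any $A\ge3$.*

The proof is in Appendix A.

## 3 THE IMPOSSIBILITY THEOREM

**Theorem 1.** *There are absolute constants $\delta_0,c,s_0>0$ with the following property. Let $A\ge6$, and consider a vote that is sparsely unanimous up to error $\delta_0$, with any threshold $N_0$. Then its gain $\varepsilon$ is positive. If the vote is also nontrivial, then*
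$$\varepsilon\ge c/N_0[s_0].$$

*Sketch of proof.* We use three blocs, with supports $\{1,2,3,4\}$, $\{1,2,3,5\}$ and $\{1,2,6\}$. Each bloc has a private alternative, whose output score acts as a payment to that bloc.

On unanimous profiles, strategyproofness forces the scale of the output to be a product with one factor per bloc. Each bloc can drive its factor to zero. If the third bloc prefers alternative 1 to alternative 2, its veto forces $\rho_1-\rho_2\ge0$, whatever the others report.

The incentives of the first two blocs force $\rho_1-\rho_2$ to solve John's ultrahyperbolic equation. We show that a nonnegative solution respecting their vetoes cannot depend on how they place alternative 3 relative to alternatives 1 and 2. This contradicts the product formula. A compactness argument then reduces the contradiction to finitely many preferences and makes it robust to errors. The full proof is in Appendix B. ∎

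Combining Theorem 1 with the guarantees of Mehestan gives a tight bound.

**Corollary 1.** *Let $A\ge6$ and $L\le1$. Every sparsely unanimous and nontrivial vote with $N_0[s_0]=O(1/L)$ has gain $\Omega(L)$. Mehestan is such a vote, and its gain is $\Theta(L)$. The constants do not depend on $A$.*

So the bound $2L$, which follows from resilience alone, cannot be improved by more than a constant factor without asking for more voters.

## 4 A STRATEGYPROOF ALGORITHM

### 4.1 The Sunflower Primitive

A *sunflower* is a family $\mathcal S=\{S_1,\dots,S_m\}$ of sets covering $[A]$, of one of two kinds. Either $m=1$, or all pairwise intersections equal one *core* $B$, with $|B|\ge2$ and $S_n\neq B$ for all $n$.

We define a primitive $E_{\mathcal S}$ that takes one ballot on each $S_n$. For $m=1$, it outputs $\theta_1^\circ/(\sqrt{2\pi}\,|\theta_1^\circ|)$. Throughout, the normalization of the zero vector is zero.

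For $m\ge2$, let $V_S$ be the space of zero-sum vectors supported on $S$. Let $P_n$ be the orthogonal complement of $V_B$ in $V_{S_n}$, and write $\theta_n^\circ=u_n+p_n$ with $u_n\in V_B$ and $p_n\in P_n$.

An output $\rho$ with zero mean on $B$ is specified by its orthogonal projections $v\in V_B$ and $t_n\in P_n$. These can be chosen freely: on $S_n$, take $v+t_n$ and subtract the constant value of $t_n$ on $B$. The utility of voter $n$ is then $\langle u_n,v\rangle+\langle p_n,t_n\rangle$.

**1. Proposal.** Draw a standard Gaussian $\xi\in V_B$ and independent standard normals $\gamma_1,\dots,\gamma_m$.

**2. Objections.** Put $\ell_n=\gamma_n^2|p_n|^2/\langle u_n,\xi\rangle^2$ if $\langle u_n,\xi\rangle>0$, and $\ell_n=\infty$ otherwise. Let $\ell_{-n}=\sum_{j\ne n}\ell_j$.

**3. Decision.** If $\sum_n\ell_n<1$, set $v=\xi$ and $t_n=0$ for all $n$. Otherwise set $v=0$ and $t_n=\tau_np_n/|p_n|$, where
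$$\tau_n=\frac{|\gamma_n|}{\sqrt{1-\ell_{-n}}}\ \text{ if }\ell_{-n}<1,\qquad \tau_n=0\ \text{ otherwise.}$$

**4. Averaging.** Output the expectation of the resulting vector.

Write $\theta_*^S$ for the orthogonal projection of $\theta_*$ on $V_S$.

**Proposition 2.** *The primitive $E_{\mathcal S}$ is strategyproof, and its output has $\ell_\infty$-norm at most $3m$. On $\theta_*$-unanimous comparable ballots, it outputs $a\theta_*$ plus a constant vector, where*
$$a=\frac{|\theta_*^B|^{m-1}}{\sqrt{2\pi}\,\prod_n|\theta_*^{S_n}|}.$$
*For $m=1$, the numerator is read as $1$.*

*Sketch of proof.* For each draw, voter $n$ either has no effect, or chooses between the proposal and a private compensation whose size is set by the others. The formula follows from two Gaussian integrals. The full proof is in Appendix C. ∎

### 4.2 Description of the Vote

Given a profile and a sunflower $\mathcal S$, let $\mu$ be the minimum over $n$ of the number of voters whose support is exactly $S_n$. Let $G_{\mathcal S}$ be $\mu/(9m)$ times the average of $E_{\mathcal S}$ over all ways to pick one voter for each $S_n$. Set $G_{\mathcal S}=0$ if $\mu=0$.

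Our vote is $L$ times the average of $G_{\mathcal S}$ over all sunflowers on $[A]$.

### 4.3 Theoretical Guarantees

**Theorem 2.** *Let $3\le A\le5$ and $L\le1$. The vote above is strategyproof, $L$-resilient, sparsely unanimous and nontrivial, with $N_0[s]=O(s^{A-3}/L)$.*

*Sketch of proof.* With at most five alternatives, every minimal cover by the supports of comparable voters is a sunflower with $m\le A-2$. The full proof is in Appendix C. ∎

A *star profile* is one in which every support has the form $\{1,2,a\}$ with $a\ge3$.

**Theorem 3.** *Let $A\ge3$ and $s\ge2$. Consider a strategyproof and $L$-resilient vote that is sparsely unanimous and nontrivial, at least on star profiles. Then*
$$N_0[s]\ge\frac1{8L}\Big(\frac{s+1}2\Big)^{A-3}.$$

The proof is in Appendix D.

**Trade-off discussion.** Allouah et al. ask whether their trade-off between resilience and participation is fundamental. For strategyproof, nontrivial votes with $L\le 1$ and $s\ge2$, the answer is as follows.

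| Alternatives | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| Optimal $N_0[s]$ | $\Theta(1/L)$ | $\Theta(s/L)$ | $\Theta(s^2/L)$ | no such vote |

If recovery is only required on star profiles, then $L\,G_{\mathcal S}$ for the star sunflower works for every $A$. By Lemma 6, it has $N_0[s]\le2^{O(A)}s^{A-3}/L$. Theorem 3 matches this up to a factor $2^{O(A)}$, and it is already exponential in $A$ for $s=2$.

## 5 RELATED WORK

**Sparse voting.** The closest work is [1], whose model we use. It proves an impossibility theorem for votes that normalize each ballot separately, but that theorem does not involve incentives. Later work adapts Mehestan for deployment [9] and extends resilience to metric spaces [4]. El-Mhamdi et al. [5] quantify the manipulability of the geometric median, for complete reports and distance-based utilities. We know of no earlier result on the compatibility of strategyproofness with sparse unanimity.

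**Social choice theory.** The theorems of Gibbard [7, 8], Satterthwaite [15] and Hylland [10] concern complete preferences, with a winner or a lottery as the outcome. They do not cover our setting, where the scale of the output is free and complete ballots admit a solution for every $A$. That solution is the normalized gradient addition of Benjamin et al. [3].

Barberà, Bogomolnaia and van der Stel [2] build strategyproof cardinal rules by mixing dictatorial choices and two-outcome votes. They also derive differential restrictions on smooth rules. Our primitive uses the same mixing idea, with private compensations added.

**Mechanism design.** We use the standard link between truthfulness and convexity [14]. The idea that the incentive constraints of several agents overdetermine a shared multidimensional outcome goes back to Roberts [13], and it appears in differential form in Jehiel et al. [11]. Roberts' theorem concerns deterministic choices among finitely many outcomes and does not apply here. The equation we obtain is due to John [12], and our analysis of it uses classical domain-of-dependence and Fourier arguments.

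## 6 CONCLUSION

For linear utilities and fixed supports, sparse unanimity is compatible with strategyproofness exactly when there are at most five alternatives. Beyond that, Mehestan already achieves the best possible order of gain for its participation threshold.

The constants in Theorem 1 come from compactness and are not explicit. It would be useful to estimate $\delta_0$, to treat nonlinear utilities, and to characterize the families of supports that allow truthful recovery.

## A Proof of Proposition 1

Suppose that such a vote exists. Lemma 1 then also covers changes of support. Let
$$e=(1,-1,0,\dots,0),\quad e'=(1,0,-1,0,\dots,0),\quad \theta=e+2e',\quad \theta'=2e+e'.$$
Take two blocs of $\max(N_0(\theta),N_0(\theta'))$ voters each. Write $F(\cdot,\cdot)$ for the output, modulo constant vectors, as a function of their two ballots. Let $\beta$ be the ballot with support $\{1,2\}$ and scores $(1,-1)$.

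Sparse unanimity gives $F(\theta,\theta)=a\theta$ and $F(\theta,\beta)=a'\theta$ with $a,a'>0$. A second bloc with ballot $\theta$ could report $\beta$, so $a'\le a$.

Put $D=F(\theta,\theta')-a\theta$. The incentives of the second bloc, with true ballots $\theta$, $\beta$ and $\theta'$ respectively, give
$$\langle\theta,D\rangle\le0,\qquad\langle e,D\rangle\le(a'-a)\langle e,\theta\rangle\le0,\qquad\langle\theta',D\rangle\ge0 .$$
Since $2\theta'=\theta+3e$, all three inner products vanish. So the projection of $F(\theta,\theta')$ on the span of $e$ and $e'$ is $a\theta$.

Exchanging the two blocs, and $e$ with $e'$, shows that this projection is also a positive multiple of $\theta'$. This is a contradiction. ∎

## B Proof of Theorem 1

### B.1 Reduction to Three Blocs

Let $S_1=\{1,2,3,4\}$, $S_2=\{1,2,3,5\}$ and $S_3=\{1,2,6\}$. In $\mathbb R^6$, define
$$e_x=\tfrac{(1,-1,0,0,0,0)}{\sqrt2},\qquad e_y=\tfrac{(-1,-1,2,0,0,0)}{\sqrt6},$$
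$$g_1=\tfrac{(-1,-1,-1,3,0,0)}{\sqrt{12}},\qquad g_2=\tfrac{(-1,-1,-1,0,3,0)}{\sqrt{12}},\qquad g_3=\tfrac{(-1,-1,0,0,0,2)}{\sqrt6}.$$
Then $(e_x,e_y,g_n)$ is an orthonormal basis of $V_{S_n}$ for $n=1,2$, and $(e_x,g_3)$ is one of $V_{S_3}$.

The *coordinates* $(X,Y,T_1,T_2,T_3)$ of $\rho\in\mathbb R^6$ are its inner products with these five vectors. They identify $\mathbb R^6$ modulo constants with $\mathbb R^5$. We write $v=(X,Y)$.

A *report profile* is a triple $q=(w_1,w_2,z)$ with $w_n=(x_n,y_n)\in\mathbb R^2$ and $z\ne0$. Put $w_3=(x_3,y_3)=(z,0)$. In $q$, bloc $n$ casts the ballot $x_ne_x+y_ne_y+g_n$ on $S_n$. Its utility is therefore $\langle w_n,v\rangle+T_n$.

A *bloc rule* is any map $F=(v,T_1,T_2,T_3)$ from report profiles to $\mathbb R^5$. It is *$\eta$-truthful* if, whenever $q$ and $q'$ differ only in the report of bloc $n$,
$$\langle w_n,v(q')-v(q)\rangle+T_n(q')-T_n(q)\le\eta\sqrt{1+|w_n|^2}.\tag{1}$$
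Adding (1) to the same inequality with $q$ and $q'$ exchanged gives *monotonicity*:
$$\langle w_n-w_n',v(q)-v(q')\rangle\ge-\eta\Big(\sqrt{1+|w_n|^2}+\sqrt{1+|w_n'|^2}\Big).\tag{2}$$

Call $q$ *aligned* if $q=(r_1u,r_2u,z)$, where $r_1,r_2>0$ and $u=(u_x,u_y)$ is a unit vector with $u_xz>0$. For such $q$, put
$$\vartheta(q)=(u,\ 1/r_1,\ 1/r_2,\ u_x/z),$$
and let $\theta(q)$ be the zero-sum vector with these coordinates. The ballots of $q$ are $\theta(q)$-unanimous. They are comparable because all of them distinguish alternatives 1 and 2.

We say that $F$ is *$\eta$-exact* at $q$, with *amplitude* $\sigma(q)\ge0$, if
$$|F(q)-\sigma(q)\vartheta(q)|\le\eta\,\sigma(q).$$
Finally, let $q^\pm=\pm\big((1,0),(1,0),1\big)$.

**Lemma 2 (Rigidity).** *If a bloc rule is $0$-truthful and $0$-exact at every aligned profile, then $\sigma(q^+)=\sigma(q^-)=0$.*

**Lemma 3 (Compactness).** *There are $\eta_0>0$ and a finite set $Q$ of aligned profiles, containing $q^\pm$, such that no bloc rule is $\eta_0$-truthful and $\eta_0$-exact on $Q$ with $\max(\sigma(q^+),\sigma(q^-))=1$.*

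*Proof of Theorem 1.* If $A>6$, let bloc 3 also give the score $0$ to the alternatives $7,\dots,A$. Extend each $\theta(q)$ to these alternatives by its mean on $S_3$. This preserves utilities, unanimity and comparability. The set of values of $\theta(q)$ is the same for all $A>6$. Hence there is an absolute constant $s_0$ with $\bar s(\theta(q))\le s_0$ for all $q\in Q$.

Let $k=\max_{q\in Q}N_0(\theta(q))\le N_0[s_0]$. Run the vote on three blocs of $k$ voters, and let $F(q)$ be the coordinates of the first six output entries. Each centered ballot has at most four nonzero entries, so its $\ell_1$-norm is at most twice its Euclidean norm. By Lemma 1, $F$ is $2k\varepsilon$-truthful.

Since $Q$ is finite, we can choose an absolute $\delta_0\in(0,1)$ small enough that Definition 2 makes $F$ $\eta_0$-exact on $Q$. The amplitudes are the positive numbers $a$ of that definition.

Let $\bar\sigma=\max(\sigma(q^+),\sigma(q^-))>0$. Lemma 3, applied to $F/\bar\sigma$, gives
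$$2k\varepsilon>\eta_0\bar\sigma .$$
In particular $\varepsilon>0$. Nontriviality gives $3\sigma(q^+)\operatorname{diam}\theta(q^+)\ge1$, which bounds $\bar\sigma$ below by an absolute constant. ∎

### B.2 Two Auxiliary Lemmas

**Lemma 4.** *Let $R\ge0$ be a function on an arc of a unit circle. If $R(a)\ge R(b)\langle a,b\rangle$ for all $a,b$ in the arc, then $R$ is constant.*

*Proof.* Divide the angle $\alpha$ between $a$ and $b$ into $j$ equal parts. For large $j$, we get $R(a)\ge R(b)\cos^j(\alpha/j)$. Let $j\to\infty$, and then exchange $a$ and $b$. ∎

In the next lemma, $x=(x_1,x_2)$ and $y=(y_1,y_2)$.

**Lemma 5.** *Let $X(x,y)\ge0$ be bounded and measurable on $\mathbb R^4$. Suppose that it solves John's equation*
$$\partial_{x_2}\partial_{y_1}X=\partial_{x_1}\partial_{y_2}X\tag{3}$$
*in the sense of distributions. Suppose also that, for some constant $K$:*

*(a) $X=0$ when $x_1<0$ and $x_2<0$;*

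*(b) $|x_n|X\le K|y_n|$ when $x_n<0$, for $n=1,2$.*

*Then, for every $\phi\in C_c^\infty(\mathbb R^2)$, the function $y\mapsto\int X(x,y)\phi(x)\,dx$ is almost everywhere constant.*

*Proof.* **Step 1: $X$ vanishes almost everywhere on $\{x_2<0\}$.** By mollification, (3) gives
$$\int X\cdot\big(\partial_{x_2}\phi\,\partial_{y_1}\chi-\partial_{x_1}\phi\,\partial_{y_2}\chi\big)=0\tag{4}$$
for all compactly supported Lipschitz functions $\phi(x)$ and $\chi(y)$.

Fix $(x^*,y^*)$ with $x_1^*>0>x_2^*$ and $y_2^*>0$. Let $\lambda=2(x_1^*+2)/|x_2^*|$. For small $h>0$, take
$$\phi(x)=\big(x_1^*+1-x_1-\lambda|x_2-x_2^*|\big)_+\cdot\min\big(1,(x_1+1)_+\big),$$
$$\chi(y)=\Big(y_2^*+1-y_2-\frac{|y_1-y_1^*|}{2\lambda}\Big)_+\cdot\min\big(1,(y_2/h)_+\big).$$
On the support of $\phi$ we have $x_2\le x_2^*/2<0$. By (a), the region $x_1<0$ therefore contributes nothing to (4).

On the strip $0<y_2<h$, the bracket in (4) is $O(1/h)$, and (b) gives $X=O(h)$. The relevant part of the strip has volume $O(h)$, so it contributes $O(h)$.

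What remains is $\Omega_h=\{\phi>0,\ \chi>0,\ x_1>0,\ y_2>h\}$. There the bracket equals $\pm\frac12-1\le-\frac12$ almost everywhere. Since $X\ge0$, we get $\int_{\Omega_h}X=O(h)$. The sets $\Omega_h$ grow as $h\to0$, so $X=0$ almost everywhere near $(x^*,y^*)$.

The substitution $y\mapsto-y$ preserves all hypotheses, so the same holds when $y_2^*<0$. Together with (a), this proves Step 1.

**Step 2: the spectrum of $X$.** Let $(\xi_1,\xi_2,\zeta_1,\zeta_2)$ be the frequencies dual to $(x_1,x_2,y_1,y_2)$. By (3), $\widehat X$ is supported on $\{\xi_2\zeta_1=\xi_1\zeta_2\}$.

Let $\psi(x_1,y_1,y_2)$ be a Schwartz function whose Fourier transform has compact support inside $\{\zeta_1\ne0\}$. Let $Z$ be the convolution of $X$ with $\psi$ in these three variables. On the support of $\widehat Z=\widehat\psi\widehat X$ we have $\xi_2=\xi_1\zeta_2/\zeta_1$, so this support is compact. Thus $Z$ agrees almost everywhere with a real-analytic function. By Step 1, it vanishes on $\{x_2<0\}$, and hence everywhere.

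As $\psi$ was arbitrary, $\widehat X$ is supported on $\{\zeta_1=0\}$. The hypotheses are symmetric in the indices 1 and 2, so $\widehat X$ is also supported on $\{\zeta_2=0\}$.

The function in the statement therefore has spectrum contained in $\{0\}$, so it is almost everywhere a polynomial. Being bounded, it is constant. ∎

### B.3 Proof of Lemma 2

The substitution $(v,T)(q)\mapsto(-v,T)(-q)$ preserves the hypotheses and exchanges $q^+$ with $q^-$. So it suffices to show $\sigma(q^+)=0$. Put $f(r)=r/\sqrt{1+r^2}$.

**Step 1: the product formula.** At an aligned profile and for $n=1,2$,
$$(v,T_n)=\frac{\sigma}{f(r_n)}\cdot\frac{(r_nu,1)}{\sqrt{1+r_n^2}},\qquad (X,T_3)=\frac{\sigma|u_x|}{f(|z|)}\cdot\frac{(z,1)}{\sqrt{1+z^2}}.$$
In each case, the last factor is the bloc's ballot, normalized to unit length. By (1) and Lemma 4, $\sigma/f(r_n)$ does not depend on $r_n$, and $\sigma/f(|z|)$ does not depend on $|z|$. Hence $\sigma=C(u)f(r_1)f(r_2)f(|z|)$ for some $C(u)\ge0$.

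Now apply (2) to blocs 1 and 2 in turn, to pass between the aligned profiles $(ru,ru,z)$ and $(r'u',r'u',z)$. This gives
$$\big\langle ru-r'u',\ C(u)f(r)^2u-C(u')f(r')^2u'\big\rangle\ge0 .$$
Divide by $r$, let $r\to\infty$, and then let $r'\to\infty$. We get $C(u)\ge C(u')\langle u,u'\rangle$. By Lemma 4, $C$ equals a constant $C^+$ on $\{u_x>0\}$ and a constant $C^-$ on $\{u_x<0\}$. So, at aligned profiles,
$$v(r_1u,r_2u,z)=\kappa(z)f(r_1)f(r_2)\,u,\qquad\text{where }\kappa(z)=C^{\operatorname{sign}z}f(|z|).\tag{5}$$

**Step 2: bounds at all profiles.** Let $d$ be a unit vector with $d_xz>0$, and let $r>0$. Apply (2) between $(w_1,rd,z)$ and the aligned profile $(td,rd,z)$, and let $t\to\infty$. For every $w_1$, this gives
$$\langle d,v(w_1,rd,z)\rangle\le\kappa(z)f(r).\tag{6}$$

Fix $w_1$ and $z$, and put $U(w_2)=\langle w_2,v(w_1,w_2,z)\rangle+T_2(w_1,w_2,z)$. By (1), $U$ is a maximum of affine functions. So it is convex, and $v(w_1,w_2,z)$ is a subgradient at $w_2$. Using (6),
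$$U(w_2)+\langle rd-w_2,v(w_1,w_2,z)\rangle\le U(rd)\le U(0)+r\kappa(z).$$
Letting $r\to\infty$, we obtain
$$\langle d,v(w_1,w_2,z)\rangle\le\kappa(z)\qquad\text{for all }w_1,w_2.\tag{7}$$

**Step 3: the vetoes.** For $z<0$, taking $d=(-1,0)$ in (7) gives $X\ge-\kappa(z)$. By (2), $X$ is nondecreasing in $z$. Since $\kappa(z)\to0$ as $z\to0$, it follows that $X(w_1,w_2,1)\ge0$.

From now on, fix $z=1$, drop it from the notation, and put $K=\kappa(1)$. Taking $d=(1,0)$ and $d\to(0,\pm1)$ in (7) gives
$$0\le X\le K,\qquad|Y|\le K .$$

For every unit $d$ with $d_x>0$, inequalities (2) and (6) give
$$\langle d,v(w_1,0)\rangle\le\langle d,v(w_1,rd)\rangle\le Kf(r).$$
Let $r\to0$. Since $X\ge0$, this forces $v(w_1,0)=0$. Then (2) gives $\langle w_2,v\rangle\ge0$ everywhere. Blocs 1 and 2 play symmetric roles, so
$$x_nX+y_nY\ge0\qquad(n=1,2).\tag{8}$$
This implies hypothesis (b) of Lemma 5.

To check (a), let $x_1,x_2<0$.

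- If $y_1y_2>0$, raise each $x_n$ to $t|y_n|$, where $t>0$. The result is aligned, so (2) and (5) give $X\le Kt$. Let $t\to0$.
- If $y_1y_2<0$, multiply the two inequalities (8) by $|y_2|$ and $|y_1|$ and add them. This gives $(x_1|y_2|+x_2|y_1|)X\ge0$.
- If $y_n=0$ for some $n$, then (8) reads $x_nX\ge0$.

In each case $X=0$.

**Step 4: John's equation.** We first check measurability. Let $w=(w_1,w_2)$ and $\mathbf e=((1,0),(1,0))$, and fix $t>0$. As $w'\to w$, passing from $w'$ to $w+t\mathbf e$ moves each bloc by $(t+o(1),o(1))$. Since $v$ is bounded, (2) gives $X(w')\le X(w+t\mathbf e)+o(1)$. Likewise, $X(w')\ge X(w-t\mathbf e)-o(1)$.

So $X$ is continuous at $w$ whenever the monotone function $t\mapsto X(w+t\mathbf e)$ is continuous at $0$. The discontinuity set of $X$ is Borel, and it meets every line parallel to $\mathbf e$ in a countable set. It is therefore null, and $X$ is Lebesgue measurable. The same argument applies to $Y$.

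For fixed $w_1$, the map $v$ is almost everywhere the gradient of the convex function $U$. By Fubini's theorem, $\partial_{y_2}X=\partial_{x_2}Y$ as distributions on $\mathbb R^4$. Symmetrically, $\partial_{y_1}X=\partial_{x_1}Y$. Both sides of (3) thus equal $\partial_{x_1}\partial_{x_2}Y$, and Lemma 5 applies.

**Step 5: conclusion.** Write $X=X(x,y)$ as in Lemma 5. Let $\phi$ be a smooth probability density supported in $[1,2]^2$, and let $x\in[1,2]^2$. We use (5) and the fact that $X$ is nondecreasing in $x_1$ and $x_2$.

- If $y\in[1,2]^2$, then $X(x,y)\ge X(y/2,y)\ge K/(2\sqrt5)$.
- If $y_1,y_2\ge M$, then $X(x,y)\le X(2y/M,y)\le2K/M$.

By Lemma 5, $K/(2\sqrt5)\le2K/M$ for every $M>0$. Hence $K=0$, and so $\sigma(q^+)=0$. ∎

### B.4 Proof of Lemma 3

Suppose the lemma is false. Then, for every finite $Q\supseteq\{q^+,q^-\}$ and every $\eta\in(0,1]$, there is an $\eta$-truthful bloc rule that is $\eta$-exact on $Q$, with $\max(\sigma(q^+),\sigma(q^-))=1$. These rules form a net, directed by increasing $Q$ and decreasing $\eta$.

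We show that each value is bounded on a tail of the net. Below, both the tail and the constants in $O(\cdot)$ may depend on the finitely many profiles involved.

**Aligned profiles.** Let $q$ and $q'$ be aligned and differ only in the report of bloc $n$. With its ballot from $q$, this bloc has positive utility for $\vartheta(q')$: it is $r_n+1/r_n'$ for $n\le2$, and $u_xz+u_x/z'$ for $n=3$. So (1) gives $\sigma(q')=O(\sigma(q)+1)$. Starting from $q^\pm$, this bounds $\sigma$ whenever $u=(\pm1,0)$.

Now let $u_x>0$, $d=(1,0)$ and $R=2/u_x$. Applying (2) twice gives
$$\langle Rd-u,\ v(u,u,1)\rangle\le\langle Rd-u,\ v(Rd,Rd,1)\rangle+O(1)=O(1).$$
Since $\langle Rd-u,u\rangle=1$, this bounds $\sigma(u,u,1)$. The case $u_x<0$ is symmetric. Changing $r_1$, $r_2$ and $z$ one at a time now bounds $\sigma$, and hence $F$, at every aligned profile.

**Profiles where $x_1,x_2,z$ are nonzero and have the same sign.** If $w_1$ and $w_2$ are parallel, the profile is aligned. Otherwise, apply (2) against the aligned profiles $(tw_2,w_2,z)$ and $(w_1,tw_1,z)$, for $t\in\{\frac12,2\}$. This bounds $\langle w_1-2w_2,v\rangle$ and $\langle2w_1-w_2,v\rangle$ from both sides. Hence $v$ is bounded.

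**General profiles.** Raising $x_1,x_2,z$ to positive values and using (2) bounds $X$ from above. Lowering them to negative values bounds $X$ from below.

Next, replace $w_n$ by $(z,y_n+1)$ for $n=1,2$ in turn. This leads to a profile of the previous kind. As $X$ is bounded at every profile, (2) bounds $Y$ from above. Using $(z,y_n-1)$ instead bounds $Y$ from below.

**Payments.** Since $v$ is bounded at every profile, (1) bounds $T_n(q)-T_n(q')$ whenever $q$ and $q'$ differ only in the report of bloc $n$. If the reports of the other two blocs can be completed to an aligned profile, this bounds $T_n(q)$. If they cannot, subtract from $T_n$ its value at one fixed report of bloc $n$. This affects neither truthfulness nor exactness, and it makes $T_n$ bounded.

By Tychonoff's theorem for products of copies of $[-\infty,\infty]$, a subnet of the pairs $(F,\sigma)$ converges pointwise. The bounds above make the limit finite. The limit is $0$-truthful and $0$-exact at every aligned profile, and it has $\max(\sigma(q^+),\sigma(q^-))=1$. This contradicts Lemma 2. ∎

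## C Proofs of Proposition 2 and Theorem 2

### C.1 Proof of Proposition 2

For $m=1$, strategyproofness is the Cauchy–Schwarz inequality, and the other claims are immediate. Let $m\ge2$.

**Strategyproofness.** Fix the random draw and the other ballots. If $\ell_{-n}\ge1$, then $(v,t_n)=0$ whatever voter $n$ reports.

If $\ell_{-n}<1$, every report yields either $(v,t_n)=(\xi,0)$, or $v=0$ with $|t_n|\le\tau_n$. Under the truthful report, the first case occurs exactly when $\langle u_n,\xi\rangle>\tau_n|p_n|$. So the truthful report earns $\max(\langle u_n,\xi\rangle,\tau_n|p_n|)$, which is the best possible. Taking expectations preserves this.

**Boundedness.** First, $|\mathbb Ev|\le\sup_{|d|=1}\mathbb E|\langle d,\xi\rangle|\le1$.

To bound $\mathbb E\tau_n$, condition on $\xi$ and on the direction of $(\gamma_j)_{j\ne n}$. Then $\sqrt{\ell_{-n}}=\omega R$, where $\omega\in[0,\infty]$ is fixed and $R$ has density $\pi(r)\propto r^{m-2}e^{-r^2/2}$. From $(r\pi)'\le(m-1)\pi$ we get $r\pi(r)\le m-1$. So, for $0<\omega<\infty$, the density of $\omega R$ at $t$ is at most $(m-1)/t$.

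The variable $\gamma_n$ is independent of $\ell_{-n}$, and $\mathbb E|\gamma_n|\le1$. Therefore
$$\mathbb E\tau_n\le\frac2{\sqrt3}+(m-1)\int_{1/2}^1\frac{dt}{t\sqrt{1-t^2}}=\frac2{\sqrt3}+(m-1)\ln(2+\sqrt3)\le2m-1 .$$
The same bound holds trivially when $\omega\in\{0,\infty\}$.

The projection of the output on $V_{S_n}$ thus has norm at most $2m$. The output has zero mean on $B\subset S_n$, so its entries are at most $2\sqrt2\,m\le3m$ in absolute value.

**Recovery.** On unanimous comparable ballots, every $u_n$ is a positive multiple of $u=\theta_*^B/|\theta_*^B|$. Put
$$\beta_n=\frac{|p_n|}{|u_n|},\qquad g=\langle u,\xi\rangle,\qquad\Sigma=\sum_j\beta_j^2\gamma_j^2,\qquad\Sigma_{-n}=\Sigma-\beta_n^2\gamma_n^2 .$$
Let $\varphi$ be the standard normal density.

The proposal is accepted exactly when $g>\sqrt\Sigma$. The component of $\xi$ orthogonal to $u$ is centered and independent of this event. Hence
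$$\mathbb Ev=\mathbb E\big[\varphi(\sqrt\Sigma)\big]\,u=\alpha u,\qquad\alpha=\frac1{\sqrt{2\pi}}\prod_j(1+\beta_j^2)^{-1/2}.$$

If $\beta_n=0$, then $t_n=0$. Otherwise, $t_n$ is nonzero only when $\sqrt{\Sigma_{-n}}<g\le\sqrt\Sigma$. There $\tau_n=|\gamma_n|g/h$, where $h=\sqrt{g^2-\Sigma_{-n}}$. Change variables from $g$ to $h$, using $g\,dg=h\,dh$ and $\varphi(g)=e^{-\Sigma_{-n}/2}\varphi(h)$. This gives
$$\mathbb E|t_n|=\mathbb E\big[e^{-\Sigma_{-n}/2}\big]\cdot\mathbb E\Big[|\gamma_n|\int_0^{\beta_n|\gamma_n|}\varphi(h)\,dh\Big].$$
The first factor is $\prod_{j\ne n}(1+\beta_j^2)^{-1/2}$. The second is
$$\int_0^\infty2\varphi(h/\beta_n)\varphi(h)\,dh=\frac{\beta_n}{\sqrt{2\pi}\sqrt{1+\beta_n^2}}.$$
Thus $\mathbb Et_n=\alpha p_n/|u_n|$.

The output therefore has the same projections as $\alpha\theta_*/|\theta_*^B|$. Since $(1+\beta_n^2)^{-1/2}=|\theta_*^B|/|\theta_*^{S_n}|$, this is the claimed formula. ∎

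### C.2 Proof of Theorem 2

**Lemma 6.** *For every $A$ and every sunflower $\mathcal S$, the vote $G_{\mathcal S}$ is strategyproof and $1$-resilient. On a $\theta_*$-unanimous comparable profile, it outputs a nonnegative multiple of $\theta_*$ plus a constant vector. The diameter of this output is at least*
$$\frac{\mu}{18\,m\,b^{m/2}\,\bar s(\theta_*)^{m-1}},\qquad\text{where } b=\max_n|S_n| .$$

*Proof.* The weights in $G_{\mathcal S}$ depend only on the supports, so strategyproofness follows from Proposition 2.

Now remove one of the $N'$ voters with support $S_n$. If $N'=1$, then $\mu\le1$ and the output becomes zero, so it changes by at most $1/3$. If $N'\ge2$, the average of $E_{\mathcal S}$ changes by at most $6m/N'$. Also $\mu\le N'$, and $\mu$ changes by at most $1$. So the output changes by at most $(6m+3m)/(9m)=1$.

Finally, let $D=\operatorname{diam}\theta_*$. We have $|\theta_*^{S_n}|\le\sqrt b\,D/2$. When $m\ge2$ and $\mu>0$, comparability makes $\theta_*$ nonconstant on $B$, so $|\theta_*^B|\ge D/(\sqrt2\,\bar s(\theta_*))$. The number $a$ of Proposition 2 therefore satisfies
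$$aD\ge\tfrac12\,b^{-m/2}\,\bar s(\theta_*)^{1-m}.$$
Multiplying by $\mu/(9m)$ gives the bound. ∎

*Proof of Theorem 2.* Strategyproofness and $L$-resilience follow from Lemma 6 by averaging.

Consider a $\theta_*$-unanimous, comparable and $k$-scored profile. Each alternative belongs to some support used by at least $k/2^A$ voters. Among these supports, choose a minimal family $\mathcal S$ that covers $[A]$, and let $m$ be its size.

We claim that $\mathcal S$ is a sunflower with $m\le A-2$. This is clear if $m=1$. If $m\ge2$, minimality gives each member a private alternative, and comparability makes any two members share at least two alternatives. So $m\le A-2\le3$. For $m=2$, the family is a sunflower. For $m=3$, there are at most two non-private alternatives. All three members must contain both of them, so the family is again a sunflower.

By Lemma 6, every sunflower contributes a nonnegative multiple of $\theta_*$, up to a constant vector. The number of sunflowers is bounded by an absolute constant. The contribution of $\mathcal S$ therefore has diameter $\Omega\big(Lk\,\bar s(\theta_*)^{3-A}\big)$. This is at least $1$ once $k\ge C\,\bar s(\theta_*)^{A-3}/L$, for a suitable absolute constant $C$. ∎

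## D Proof of Theorem 3

We may assume that $k=N_0[s]$ is finite. Let $m=A-2$, and take $m$ blocs of $k$ voters, where bloc $j$ has support $\{1,2,j+2\}$. For $0\le j\le m$, put
$$\theta^j=(0,\,1,\,\underbrace{s,\dots,s}_{j},\,\underbrace{1,\dots,1}_{m-j}).$$
Each of these vectors has $\bar s\le s$. When every bloc reports its restriction of $\theta^j$, the output is $a_j\theta^j$ plus a constant vector, with $a_j>0$.

In the profile for $\theta^{j-1}$, bloc $j$ has ballot $(0,1,1)$ and utility $2a_{j-1}/3$. By reporting $(0,1,s)$ it would produce the profile for $\theta^j$, and its utility would be $(1+s)a_j/3$. Lemma 1 thus gives
$$a_j\le\frac{2}{1+s}\,a_{j-1}.$$

Next, start from the profile for $\theta^0$ and let bloc 1 switch to $(0,1,0)$. The new profile is unanimous for a vector with $\bar s=1$, so it is recovered. Hence $\rho_3-\rho_1$ drops from $a_0$ to $0$. By resilience, each replaced ballot changes this difference by at most $4L$. So $a_0\le4Lk$.

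Nontriviality at $\theta^m$ now gives
$$1\le s\,a_m\le4Lks\Big(\frac2{1+s}\Big)^m\le8Lk\Big(\frac2{1+s}\Big)^{A-3},$$
which is the claimed bound. ∎
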